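# Layering stationary sources over a high-fidelity black box: B-processes, Pinsker splittings and the need for common randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black box is a channel known only to communicate a source $X$ within distortion $D$. Let $X$ be a finite-alphabet B-process of entropy rate $h>0$, for example a $\psi$-mixing source, and let $Z$ be any finite-alphabet stationary, ergodic source. The least distortion with which $Z$ can be layered over all such boxes is determined in the limit $D\downarrow0$. It is the $\bar\rho$-distance from $Z$ to a class of processes of entropy rate at most $h$. Without common randomness, the class consists of the B-processes. With common randomness of zero rate, it consists of the processes isomorphic to the product of an i.i.d. process and a zero-entropy process. At any positive rate, it consists of all ergodic processes. The proof also gives a characterization of B-processes among Kolmogorov processes by stability under Gaussian noise.

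## 1. Introduction

Agarwal, Sahai and Mitter [1] asked whether lossy communication of a source could replace reliable communication of bits as the interface in a layered architecture. They proved that a black box which communicates $X$ within distortion $D$ carries bits at all rates below $R_X(D)$, for i.i.d. sources [1, 2] and for $\psi$-mixing sources [3]. Other sources can then be layered on top of the bits. The roles of B-processes and of general ergodic sources are left as questions in [3].

These reductions use common randomness. Without it, the capacity of the set of boxes for an i.i.d. source is zero when $D>0$ [4]. This does not rule out layering, since $X$ itself still gets through. It leaves open which other sources get through, and how well.

In this paper, that question is answered in the limit $D\downarrow 0$. Alphabets are finite, the box is used once per block, and its source $X$ is a B-process of entropy rate $h>0$. For every stationary, ergodic $Z$, the limiting distortion is the $\bar\rho$-distance from $Z$ to the following class (Theorem 1).

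| Common randomness | Processes of entropy rate at most $h$ that are |
|---|---|
| none | B-processes |
| zero rate | isomorphic to (i.i.d.) $\times$ (zero entropy) |
| any positive rate | stationary and ergodic |

The last line is Shannon's distortion-rate function. It is elementary and is included for comparison. The first two lines show that, when common randomness is scarce, the structure of a source matters as well as its rate. For example, random walk in random scenery can be layered with vanishing distortion over a box for fair coin flips at every positive rate of common randomness, but not at rate zero.

The main work is the converse for the second line. A sublinear secret key already allows a sublinear number of bits to be sent, and it prevents the box from aiming its errors. Concentration of measure, which characterizes B-processes [5, 6] and underlies the first line, therefore does not apply directly. The argument that replaces it also gives a statement in ergodic theory which appears to be new. A finite-alphabet Kolmogorov process is a B-process exactly when its long blocks can be approximately recovered from white Gaussian vectors in a noise-stable way (Theorem 2).

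The distance to B-processes of bounded entropy is known as the optimum in Gray's simulation problem [7], where there is no channel and the code is required to be stationary. Here arbitrary block codes are allowed, and the restriction is forced by the box.

## 2. Paper outline

Section 3 gives the notation and definitions. Section 4 describes the classes of sources and the known results that are used. Section 5 gives the idea of the proof. Achievability is proved by a simulation procedure in Section 6, and the converse without common randomness in Section 7. Section 8 contains the main lemma, which Section 9 converts into a statement about stationary processes. The main theorem is stated and proved in Section 10 and applied in Section 11. Sections 12 and 13 contain a discussion and open problems. Two auxiliary lemmas are proved in the appendix.

## 3. Notation and definitions

Processes are stationary and two-sided, with finite alphabets unless stated otherwise. The block $(X_1,\dots,X_n)$ is denoted by $X^n$ and the entropy rate by $h(X)$. Logarithms are natural, $\mathrm{KL}$ is relative entropy, and $d_n$ is normalized Hamming distance.

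The source of the box is an ergodic process $X$ with alphabet $\mathbb X$ and $h=h(X)>0$. A **$D$-box** is a sequence $\langle c^n\rangle_1^\infty$ of channels from $\mathbb X^n$ to $\mathbb X^n$ whose output $\hat X^n$, on input $X^n$, satisfies
$$\Pr\big(d_n(X^n,\hat X^n)>D\big)\to0 .$$

The source to be layered is an ergodic process $Z$ with alphabet $\mathbb A$. The distortion measure $\rho:\mathbb A\times\mathbb A\to[0,1]$ is arbitrary, and $\rho_n$ is its average over $n$ letters.

A **code** consists, for each $n$, of:

- a finite-valued key $K$, independent of $Z$;
- an encoder, which may use private randomness, from $(Z^n,K)$ to $\mathbb X^n$;
- a decoder function $f_n$, from the key and the box output to a word $\hat Z^n\in\mathbb A^n$.

Its **key rate** is $\limsup H(K)/n$. It is **keyless** if $K$ is constant. Its distortion at level $D$ is
$$\sup_{D\text{-boxes}}\ \limsup_{n\to\infty}E\rho_n(Z^n,\hat Z^n).$$
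Thus the box may depend on the code, but it sees only its own input. The infimum of this distortion is denoted by $\Delta(D,\kappa)$ over codes of key rate at most $\kappa$, and by $\Delta_\emptyset(D)$ over keyless codes. Both are nondecreasing in $D$.

For a process $Y$ with alphabet $\mathbb A$, $\bar\rho(Z,Y)$ is the minimum of $E\rho(Z_0,Y_0)$ over stationary joinings. It also equals the limit of the least value of $E\rho_m(Z^m,Y^m)$ over couplings of $Z^m$ and $Y^m$ [8]. For a class $\mathcal C$, put $\bar\rho(Z,\mathcal C)=\inf_{Y\in\mathcal C}\bar\rho(Z,Y)$. For Hamming distortion, $\bar\rho$ is Ornstein's $\bar d$.

The standard Gaussian law on $\mathbb R^N$ is denoted by $\nu$. For a random vector $G$, put
$$G_t=e^{-t}G+\sqrt{1-e^{-2t}}\,\Gamma ,$$
where $\Gamma\sim\nu$ is independent of everything else. Applying this operation with parameter $t'$ to $G_t$ gives a copy of $G_{t+t'}$.

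## 4. Classes of sources used in this paper

### 4.1. Definitions

A **coding** of a process is its image under a measurable, shift-commuting map. Every coding can be approximated, with arbitrarily small letter error probability, by a **window map**, which reads only the letters within some distance $w$. Two processes are **isomorphic** if they are related by an invertible coding.

A **B-process** is a coding of an i.i.d. process. A **P-process** is a coding of a pair $(\xi,\Lambda)$, where $\xi$ is i.i.d. and $\Lambda$ is an independent ergodic process of entropy zero. A **Kolmogorov process** is one with no nonconstant coding of entropy zero.

The B-processes, P-processes and ergodic processes with alphabet $\mathbb A$ and entropy rate at most $R$ form the classes
$$\mathcal B_R\subset\mathcal P_R\subset\mathcal E_R .$$

### 4.2. Properties

The following results are quoted.

**(F1)** (Sinai, Ornstein; see [9].) An ergodic process has every i.i.d. process of no greater entropy as a coding. Every B-process is isomorphic to an i.i.d. process. The B-processes are $\bar d$-closed. They include all weak Bernoulli processes, and hence all $\psi$-mixing processes.

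**(F2)** (Thouvenot [10]; Shields and Thouvenot [11].) Every P-process is isomorphic to a pair $(\xi,\Lambda)$ as above. The P-processes are $\bar d$-closed.

**(F3)** (Austin [6], with Krieger's generator theorem.) For every $\gamma>0$, an ergodic process is isomorphic to an independent pair $(\xi,Q)$ with $\xi$ i.i.d. and $h(Q)<\gamma$.

**(F4)** (See [12].) The tail $\sigma$-field $\bigcap_j\sigma(Q_{-\infty}^{-j})$ of an ergodic process $Q$ is generated by a coding of $Q$ of entropy zero.

**(F5)** (See [8].) The function $R\mapsto\bar\rho(Z,\mathcal E_R)$ is the operational distortion-rate function of $Z$. It is continuous for $R>0$.

**(F6)** (Marton [13].) If $P$ is a product law on words of length $k$, then any law $P'$ can be coupled with $P$ so that $Ed_k\le\sqrt{\mathrm{KL}(P'\|P)/2k}$.

**(F7)** (Soft covering; see [14].) Let $\mu$ be a law of finite-valued pairs $(x,y)$, with information density $\imath$. Draw $M$ words $y(1),\dots,y(M)$ independently from its second marginal. For every $\lambda$, the expected total variation distance between $M^{-1}\sum_i\mu(\cdot\mid y(i))$ and the first marginal is at most $\mu(\imath>\lambda)+\sqrt{e^\lambda/M}$.

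**Lemma 1.** *For $\mathcal C\in\{\mathcal B,\mathcal P\}$ and $0<R<R'$,*
$$\bar\rho(Z,\mathcal C_R)\le\bar\rho(Z,\mathcal C_{R'})+1-R/R'.$$

*Proof.* See the appendix. ∎

### 4.3. Building processes from blocks

Mark each integer independently with probability $\ell^{-2}$. Starting at each mark, lay consecutive intervals of length $\ell$, called **tiles**, for as long as they contain no later mark. At most a fraction $1/\ell$ of the integers is left uncovered.

Give the tiles i.i.d. labels of entropy $H$. Let $\Lambda$ be an ergodic zero-entropy process, independent of the marks and labels. On each tile, write a fixed function of its label and of $\Lambda$ shifted to the tile. Write a fixed letter elsewhere.

The result is a P-process of entropy rate at most $H/\ell+o(1)$ as $\ell\to\infty$, the last term being the entropy of the marks. If $\Lambda$ is not used, it is a B-process.

## 5. Idea of the proof

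A coding of $X$ is nearly a window map, so it tolerates a small fraction of errors. This is why B-processes need no key. A zero-entropy component has a description of length $o(n)$, which can be hidden in $o(n)$ secret positions. This is why P-processes need only zero rate.

For the converse at zero rate, the box lifts its input to a nearly white Gaussian vector and adds a little noise. The main lemma shows that any variable of sufficiently small entropy can then be erased from the reproduction, at a small cost in distortion.

To do this, the Gaussian vector is rotated through a right angle, after which it has forgotten everything. The rotation is made in small steps. Each step moves the reproduction in a direction that a low-entropy variable cannot predict. The steps can therefore be reassembled into a near-martingale whose total displacement is small.

By (F3), everything that is not i.i.d. in $Z$ lies in a process $Q$ of arbitrarily small entropy. Erasing $Q$ leaves a reproduction which depends on $Q$ only through its tail. A P-process is built from that reproduction.

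## 6. A simulation procedure and achievability

The first lemma hides a short message in secret positions, as in [15].

**Lemma 2.** *Let $\xi$ be a nonconstant i.i.d. process with alphabet $\mathbb U$. There is $c>0$ with the following property, for $m\le n$ and $m\to\infty$.*

*There is a key of entropy at most $\log\binom nm+2m\log|\mathbb U|$ which contains a uniformly random $m$-element set $\mathbb S\subset\{1,\dots,n\}$. With it, a message of $\lfloor cm\rfloor$ bits can be encoded as $m$ letters. These letters are i.i.d. with the law of $\xi_0$, even conditionally on $\mathbb S$, the message and all other data independent of the key. From the key and estimates of the letters with at most $\eta m$ errors in expectation, the message can be recovered with error probability at most $\eta/c+o(1)$.*

*Proof.* See the appendix. ∎

**Lemma 3.** *For every ergodic $X$ with $h>0$ and every $\kappa>0$,*
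$$\lim_{D\downarrow0}\Delta_\emptyset(D)\le\bar\rho(Z,\mathcal B_h),\qquad
\lim_{D\downarrow0}\Delta(D,0)\le\bar\rho(Z,\mathcal P_h),\qquad
\lim_{D\downarrow0}\Delta(D,\kappa)\le\bar\rho(Z,\mathcal E_h).$$

*Proof.* By (F1), let $\xi$ be an i.i.d. coding of $X$ of entropy $h$. The simulation procedure takes a word with the law of $\xi^n$ and draws the box input from the conditional law of $X^n$ given that word. The input then has exactly the law of $X^n$.

The receiver applies a window map approximating the coding $X\mapsto\xi$. For every $\eta>0$ there is therefore $D>0$ such that, over every $D$-box, the word is recovered with expected Hamming error at most $\eta+o(1)$.

Suppose that the letters of the word in $\mathbb S$ are first overwritten by those of Lemma 2. The word remains i.i.d. and is independent of $\mathbb S$. The error pattern is then also independent of $\mathbb S$, so the expected number of errors in $\mathbb S$ is at most $(\eta+o(1))m$. Hence the message is recovered with error probability at most $\eta/c+o(1)$.

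*No key.* By (F1), any $Y\in\mathcal B_h$ is a coding of $\xi$. Extend an optimal joining of $Z$ and $Y$ to include $\xi$. The encoder draws $\xi^n$ given $Z^n$ and runs the simulation procedure. The decoder applies a window map approximating $\xi\mapsto Y$. If this map has width $w$ and letter error $\epsilon$, the distortion is at most $\bar\rho(Z,Y)+\epsilon+(2w+1)\eta$. Let $\eta\to0$ and then $\epsilon\to0$.

*Zero rate.* By (F1) and (F2), any $Y\in\mathcal P_h$ is a coding of $(\xi,\Lambda)$, with $\Lambda$ independent of $\xi$ and of entropy zero. The encoder draws $(\xi^n,\Lambda^n)$ given $Z^n$. With probability tending to one, $\Lambda^n$ has a description of $o(n)$ bits. Send it by Lemma 2 with $m=o(n)$. The key has entropy $o(n)$, and only $o(n)$ letters of $\xi^n$ are changed. Decode as before. The bound on the distortion increases by $\eta/c$.

*Positive rate.* Fix $R<h$. Choose $\xi=(\xi',\xi'')$ with independent nonconstant components and $h(\xi')>R$. Take a source code of rate $R$ for $Z$ that nearly attains $\bar\rho(Z,\mathcal E_R)$.

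Typical words of $\xi'$ have probability $o(e^{-nR})$. Assigning them greedily to the indices of the source code gives a function of $\xi'^n$ whose law is within $o(1)$, in total variation, of the law of the index. The encoder can thus draw $\xi'^n$, with its exact law, so that this function equals the index with probability tending to one.

Apply Lemma 2 to $\xi''$ with $m=\lceil\epsilon n\rceil$, where $\epsilon$ is so small that the key rate is at most $\kappa$. For small $\delta$, a Hamming ball of radius $2\delta$ contains at most $2^{\lfloor cm\rfloor}$ words. The words can therefore be coloured greedily with that many colours so that distinct words within distance $2\delta$ have different colours, as in a secure sketch [16]. Send the colour of $\xi'^n$ as the message.

The receiver recovers $\xi'^n$ exactly, except with probability $\eta/c+\eta/\delta+o(1)$. Let $\eta\to0$ and $R\uparrow h$, and use (F5). ∎

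## 7. The converse without common randomness

All the boxes used in the converses begin with the same operation. Let $P_n$ be the law of $X^n$. Choose sets $\mathbb T_n$ with $P_n(\mathbb T_n)\to1$ and $\log|\mathbb T_n|\le nh+o(n)$. Given a code, let $P_n'$ be the law of its encoder output, and put
$$\mathbb G_n=\{x\in\mathbb T_n:\ P_n'(x)\le nP_n(x)\}.$$
Then $P_n(\mathbb G_n)\ge P_n(\mathbb T_n)-1/n$. The **screen** passes inputs in $\mathbb G_n$ and replaces every other input by an independent sample from $P_n(\cdot\mid\mathbb G_n)$.

On the true source, the screen acts as the identity with probability tending to one. So the screen followed by a $D$-box is a $D$-box. When the code is used, the screened word $X'^n$ satisfies, for large $n$,
$$X'^n\in\mathbb T_n,\qquad \Pr(X'^n=x)\le(n+2)P_n(x).\tag{1}$$

From now on, a word in $\mathbb A^n$ is identified with a vector of $n$ point masses on $\mathbb A$.

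**Lemma 4.** *If $X$ is a B-process, then $\Delta_\emptyset(D)\ge\bar\rho(Z,\mathcal B_h)$ for every $D>0$.*

*Proof.* Take a keyless code with distortion $\Delta$ at level $D$.

*The boxes.* By (F1), $X$ is a coding of an i.i.d. process $\xi$ of entropy $h$. Choose a window map $\Phi$ of width $w$ that approximates this coding with letter error below $D/2$. Put $N=n+2w$ and $\delta=D/(8w+4)$. Consider a box which:

1. screens its input;
2. draws a word $u$ from the law of $\xi_{1-w}^{n+w}$ given that $X^n$ equals the screened word;
3. moves $u$, by a possibly random rule, to a word within Hamming distance $\delta$;
4. outputs $\Phi$ of the result.

By the ergodic theorem, this is a $D$-box for every choice of rules. Put $g=f_n\circ\Phi$. Choosing the worst rule for each $n$ shows that every rule gives expected distortion at most $\Delta+o(1)$.

Extend $\rho_n$ linearly in its second argument, and give vectors the norm $|v|_n=|v|/\sqrt n$. The extension is $\sqrt{|\mathbb A|}$-Lipschitz. Let $C_r(u)$ be the convex hull of $\{g(u'):d_N(u,u')\le r\}$, and let $v_r(u)$ be its point of least norm. For $r\le\delta$, this point is the mean decoder output under a random rule. Therefore
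$$E\rho_n(Z^n,v_r(u))\le\Delta+o(1),\qquad\text{uniformly in } r\le\delta.\tag{2}$$

*Concatenation.* Take a tiling with $\ell=n$, independent of $Z$. Condition on the marks, and consider the $J$ tiles inside $\{1,\dots,m\}$. On each, generate $u_j$ from the block of $Z$ by the encoder and steps 1 and 2, using independent randomness.

Each block of $Z$ has conditional entropy at least $nh(Z)$ given the earlier blocks. By data processing and (1), the relative entropy of $(u_1,\dots,u_J)$ with respect to the i.i.d. law is at most
$$J\big(H(Z^n)-nh(Z)+\log(n+2)\big)=:Jn\epsilon_n,\qquad\epsilon_n\to0 .$$
By (F6), these words can be coupled with exactly i.i.d. words $u_1',\dots,u_J'$ at mean Hamming distance at most $s^2$, where $s=(\epsilon_n/2)^{1/4}$.

Average over marks and tiles, giving each tile equal weight. This gives a triple $(Z^n,u,u')$ in which $(Z^n,u)$ has its original law and $\Pr(d_N(u,u')>s)\le s$.

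*A decoder for $u'$.* The norms $|v_r(u')|_n$ are nonincreasing in $r$ and lie in $[0,1]$. Hence some $r\le\delta-2s$ satisfies
$$E|v_r(u')|_n^2-E|v_{r+2s}(u')|_n^2\le1/\lfloor\delta/2s\rfloor .$$
When $d_N(u,u')\le s$, we have $C_r(u')\subset C_{r+s}(u)\subset C_{r+2s}(u')$. The least-norm property then gives
$$|v_r(u')-v_{r+s}(u)|_n^2\le|v_r(u')|_n^2-|v_{r+s}(u)|_n^2\le|v_r(u')|_n^2-|v_{r+2s}(u')|_n^2 .$$
Together with (2), this shows that $E\rho_n(Z^n,v_r(u'))\le\Delta+o(1)$, uniformly in $m$. By linearity, some function $g^*$ with values in $\mathbb A^n$ does at least as well as $v_r$.

For fixed $n$ there are finitely many such functions, so one of them occurs for infinitely many $m$. Let $Y$ be the B-process of Section 4.3 which writes $g^*$ of an i.i.d. word on each tile. The couplings just constructed show that $\bar\rho(Z,Y)\le\Delta+o(1)$. Also $h(Y)\le Nh/n+o(1)=h+o(1)$. Let $n\to\infty$ and apply Lemma 1. ∎

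## 8. The main lemma: erasing a variable of small entropy

The source $Z$ is said to have a **Gaussian representation with parameters $(R,\Delta)$** if the following holds for some $t_0>0$. For infinitely many $n$, the block $Z^n$ is jointly distributed with a finite-valued $K$ and a vector $G\in\mathbb R^{N}$, where $N=N(n)$ is arbitrary. For each such $n$, the law of $G$ has a bounded density with respect to $\nu$. Finally, for some functions $f_n$,
$$H(K)+\mathrm{KL}(P_G\|\nu)=o(n),\tag{3}$$
$$I(Z^n;K,G)\le nR+o(n),\tag{4}$$
$$E\rho_n\big(Z^n,f_n(K,G_{t_0})\big)\le\Delta+o(1).\tag{5}$$

**Lemma 5.** *Suppose that $Z$ has a Gaussian representation with parameters $(R,\Delta)$. Along a subsequence of block-lengths, for every $\eta>0$ there is $\gamma>0$ with the following property. Whenever $U=U_n$ is jointly distributed with $Z^n$ and $H(U)\le\gamma n$ for large $n$, there is $Y^n\in\mathbb A^n$, jointly distributed with both, such that*
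$$E\rho_n(Z^n,Y^n)\le\Delta+\eta+o(1),\qquad I(Z^n;Y^n)\le n(R+\eta)+o(n),\qquad I(U;Y^n)=o(n).$$

Step 1 below uses the pinning argument of Montanari [17]. The rotation in Step 3 is modelled on the Maurey–Pisier proof of Gaussian concentration [18]. Step 5 is a discrete version of Markovian projection [19].

*Proof.* Take $U$ to be conditionally independent of $(K,G)$ given $Z^n$. For a random vector $A$ of any dimension, write $\|A\|^2=E|A|^2/n$. For a random variable $O$, put
$$\mathrm{mmse}(O)=\|Z^n-E[Z^n\mid O]\|^2\in[0,1].$$

**Step 1: revealing a few letters.** Let $i_1,i_2,\dots$ be uniform on $\{1,\dots,n\}$ and independent of each other and of everything else. Put $F_k=(i_j,Z_{i_j})_{j\le k}$. For any $O$ and $V$ such that $(Z^n,O,V)$ is independent of these indices,
$$\mathrm{mmse}(O,V)\ge\mathrm{mmse}(O,F_k)-\frac2kI(V;Z^n\mid O).\tag{6}$$
Indeed, by the chain rule, some $j<k$ has $I(V;Z_{i_{j+1}}\mid O,F_j,i_{j+1})\le I(V;Z^n\mid O)/k$. By Pinsker's inequality, twice this quantity bounds $\mathrm{mmse}(O,F_j)-\mathrm{mmse}(O,V,F_j)$. Monotonicity of $\mathrm{mmse}$ gives (6).

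Put $\varphi_n(t,s)=\mathrm{mmse}(K,G_t,F_{\lceil sn\rceil})$. This is nondecreasing in $t$ and nonincreasing in $s$. By Helly's theorem, pass to a subsequence on which it converges to a limit $\varphi(t,s)$ for all $t>0$ and all rational $s>0$. This is the subsequence in the statement.

Let $\varphi(t)=\lim_{s\downarrow0}\varphi(t,s)$. Choose $s_n\to0$ so slowly that $\varphi_n(t,s_n)\to\varphi(t)$ for every rational $t$. Define
$$W=(K,F_{\lceil s_nn\rceil}),\qquad e_n(t)=\mathrm{mmse}(W,G_t).$$
By monotonicity, $e_n(t_n)\to\varphi(t)$ whenever $t_n\to t$ and $\varphi$ is continuous at $t$. The indices in $W$ are independent of $(Z^n,U,K,G)$, so $W$ carries at most $H(K)+\lceil s_nn\rceil\log|\mathbb A|=o(n)$ nats about these variables.

The purpose of $W$ is the following property.

> **(S)** For all $u,\zeta>0$ there is $\gamma>0$ such that, if $u_n\to u$ and $I(V;Z^n\mid W,G_{u_n})\le\gamma n+o(n)$, then
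> $$\liminf_n\mathrm{mmse}(W,G_{u_n},V)\ge\varphi(u-)-\zeta .$$

To prove it, choose $u'<u$ and a rational $s$ with $\varphi(u',s)\ge\varphi(u-)-\zeta/2$. Apply (6), with fresh indices, to $O=(K,G_{u_n})$, with $(W,V)$ in place of $V$ and $k=\lceil sn\rceil$. The value $\gamma=s\zeta/4$ works. Note that (S) applies to any triple with the law of $(Z^n,W,G_{u_n})$.

**Step 2: choosing the noise level.** The monotone function $\varphi$ is differentiable at some $t\in(0,t_0)$. Put $a=\varphi'(t)$. The functions $e_n$ are differentiable. The mean value theorem, applied on intervals $[t,t']$ with rational $t'$ decreasing slowly to $t$, gives $t_n\to t$ with $\limsup e_n'(t_n)\le a$.

Let $p(W,\cdot)$ be the conditional density of $G_{t_n}$ given $W$, with respect to $\nu$. It is smooth, positive and bounded. Put
$$m(W,y)=E[Z^n\mid W,G_{t_n}=y],\qquad b(W,y)=\nabla_y\log p(W,y).$$
Then, with both functions evaluated at $(W,G_{t_n})$,
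$$\|\nabla m\|^2=\tfrac12e_n'(t_n),\qquad\|b\|\to0 ,\tag{7}$$
where the Hilbert–Schmidt norm is used for $\nabla m$.

For the first relation, regard $p$ and $pm$ as functions of the noise level. Both are obtained by applying the Ornstein–Uhlenbeck semigroup to bounded functions. Integration by parts gives
$$\frac{d}{dt}\int|m|^2p\,d\nu=-2\int|\nabla m|^2p\,d\nu ,$$
and $e_n=1-\|m\|^2$.

For the second, relative Fisher information is nonincreasing along the semigroup, and its time integral is at most the initial relative entropy [20]. Hence, by (3),
$$E|b|^2\le\frac{I(G;W)+\mathrm{KL}(P_G\|\nu)}{t_n}=o(n).$$

**Step 3: the rotation.** Let $y(0)=G_{t_n}$, and let $v(0)\sim\nu$ be independent of everything else. Solve
$$\dot y=v,\qquad\dot v=-y+b(W,y).$$
This is the Hamiltonian flow of $\frac12|v|^2+\frac12|y|^2-\log p(W,y)$. Since $p$ is bounded, the energy sublevel sets are compact and the flow exists for all times $\theta$. By Liouville's theorem, the law of $(W,y(\theta),v(\theta))$ does not depend on $\theta$. In particular, $v(\theta)$ is standard Gaussian and independent of $(W,y(\theta))$.

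Variation of constants gives, for every real $\alpha$,
$$y(\theta+\alpha)=y(\theta)\cos\alpha+v(\theta)\sin\alpha+r,\qquad\|r\|\le|\alpha|\,\|b\|.\tag{8}$$
Put $M(\theta)=m(W,y(\theta))$. Its derivative is $(\nabla m)v$, so by (7),
$$\|M(\theta+\alpha)-M(\theta)\|^2\le\tfrac12a\alpha^2+o(1).\tag{9}$$

Fix an integer $L\ge2$, and put $\alpha=\pi/2L$. Choose positive $\sigma_n\to0$ with $\|b\|/\sigma_n\to0$. With independent standard Gaussian vectors $\Gamma_k$, define for $0\le k\le L$
$$S_k=y(k\alpha)+\sigma_n\Gamma_k,\qquad M_k=E[M(k\alpha)\mid W,S_k].$$
After rescaling, $S_0$ is a copy of $G_{t_n'}$ with $t_n'=t_n+\frac12\log(1+\sigma_n^2)\to t$. By invariance of the law under the flow,
$$\|M_k-M(k\alpha)\|^2=e_n(t_n')-e_n(t_n)\to0 .\tag{10}$$

For a remainder $r$ in (8), the Gaussian channel bound gives
$$I(r+\sigma_n\Gamma_k;A\mid A')\le\frac{E|r|^2}{2\sigma_n^2}=o(n)\tag{11}$$
whenever $\Gamma_k$ is independent of $(r,A,A')$.

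**Step 4: the steps cannot be predicted.** Put $\tau=-\log\cos\alpha=\alpha^2/2+O(\alpha^4)$. Fix $\zeta>0$. Let $\gamma\le\eta$ be so small that (S) holds with this $\zeta$ both at $u=t$ and at $u=t+\tau$.

Fix $k<L$, put $\theta=(k+1)\alpha$, and define
$$O=y(\theta)\cos\alpha-v(\theta)\sin\alpha .$$
By (8), $y(k\alpha)=O+r$. Using fresh randomness, draw $Z^*$ from the conditional law of $Z^n$ given $(W,G_{t_n})$, evaluated at $(W,y(\theta))$. Then $(Z^*,W,O)$ has the law of $(Z^n,W,G_{t_n+\tau})$.

Let $V=(U,\,r+\sigma_n\Gamma_k)$. By (11), $I(V;Z^*\mid W,O)\le\gamma n+o(n)$. The conditional mean of $Z^*$ given $(W,O,V,y(\theta))$ is $M(\theta)$. Therefore (S) gives
$$e_n(t_n)+\big\|M(\theta)-E[M(\theta)\mid W,O,V]\big\|^2=\big\|Z^*-E[Z^*\mid W,O,V]\big\|^2\ge\varphi((t+\tau)-)-\zeta-o(1).$$
The triple $(U,W,S_k)$ is a function of $(W,O,V)$. Using (10) and the differentiability of $\varphi$ at $t$, it follows that
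$$\big\|M_{k+1}-E[M_{k+1}\mid U,W,S_k]\big\|^2\ge\tfrac12a\alpha^2-\omega(\alpha)\alpha^2-\zeta-o(1).\tag{12}$$
Here $\omega(\alpha)\ge0$ depends only on $\varphi$ and $t$, and $\omega(\alpha)\to0$ as $\alpha\to0$.

The leading terms in (9) and (12) agree. Let $A_k=E[M_{k+1}-M_k\mid U,W,S_k]$. Since $M_k$ is a function of $(W,S_k)$, Pythagoras' theorem with (9), (10) and (12) gives
$$\|A_k\|^2\le\omega(\alpha)\alpha^2+\zeta+o(1).\tag{13}$$

**Step 5: reassembling the steps.** Put $\tilde S_0=S_0$. Recursively, and with fresh randomness, draw $\tilde S_{k+1}$ from the conditional law of $S_{k+1}$ given $(U,W,S_k)$, evaluated at $(U,W,\tilde S_k)$. Then $(U,W,\tilde S_k,\tilde S_{k+1})$ has the law of $(U,W,S_k,S_{k+1})$.

Let $\tilde M_k$ be the same function of $(W,\tilde S_k)$ as $M_k$ is of $(W,S_k)$. Each increment $\tilde M_{k+1}-\tilde M_k$ is the sum of a term distributed as $A_k$ and a martingale difference. The martingale differences are orthogonal. By (9), (10) and (13),
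$$\limsup_n\|\tilde M_L-\tilde M_0\|\le\frac\pi2\sqrt{\omega(\alpha)}+L\sqrt\zeta+\sqrt{\frac{\pi a\alpha}{4}} .\tag{14}$$
The right side can be made arbitrarily small by choosing first $L$ and then $\zeta$.

Regard the $i$th component of $\tilde M_L$ as a law on $\mathbb A$. Let $Y_i$ be a letter which minimizes the expected distortion under this law. It remains to check the three assertions.

*Distortion.* Put $M^*=E[Z^n\mid U,W,S_0]$. This is also the conditional mean of $Z^n$ given $U$, $W$ and the whole chain $\tilde S$. Since $\tilde M_0=E[Z^n\mid W,S_0]$, property (S) at $u=t$ gives
$$\|M^*-\tilde M_0\|^2=e_n(t_n')-\mathrm{mmse}(W,S_0,U)\le\zeta+o(1).$$
The distortion of $Y^n$ exceeds that of the best decision based on $(U,W,S_0)$ by at most $2\sqrt{|\mathbb A|}\,\|M^*-\tilde M_L\|$. For large $n$ we have $t_n'<t_0$, so by (5) that best decision has distortion at most $\Delta+o(1)$. By (14), $L$ and $\zeta$ can be chosen so that the excess is at most $\eta+o(1)$. These choices fix $\gamma$, and they do not depend on $U$.

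*Rate.* By (4),
$$I(Z^n;Y^n)\le I(Z^n;U,W,S_0)\le I(Z^n;K,G)+H(U)+o(n)\le n(R+\eta)+o(n).$$

*Erasure.* By (8), $S_L=v(0)+r+\sigma_n\Gamma_L$, and $v(0)$ is independent of $(U,W)$. By (11),
$$I(U;Y^n)\le I(U;W,S_L)\le I(U;W)+I(U;r+\sigma_n\Gamma_L\mid W,v(0))=o(n).\qquad∎$$

## 9. A Gaussian representation yields a P-process

**Lemma 6.** *If $Z$ has a Gaussian representation with parameters $(R,\Delta)$ and $R>0$, then $\bar\rho(Z,\mathcal P_R)\le\Delta$. If $Z$ is also a Kolmogorov process, then $\bar\rho(Z,\mathcal B_R)\le\Delta$.*

*Proof.* Fix $\eta>0$ and take $\gamma$ from Lemma 5. By (F3), identify $Z$ with an independent pair $(\xi,Q)$, where $\xi$ is i.i.d. and $h(Q)<\gamma$. Apply Lemma 5 with $U=Q^n$.

*A stationary limit.* Extend the joint law of $(Z^n,Q^n,Y^n)$ to the whole of $(Z,\xi,Q)$. Move the origin to a uniformly chosen position in $\{1,\dots,n\}$, and take a weak limit along a subsequence. This gives a stationary joining of $(Z,\xi,Q)$ with a process $Y$, such that $E\rho(Z_0,Y_0)\le\Delta+\eta$.

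Conditional entropy is subadditive over blocks and concave in the joint law. For every $T$, the limit therefore satisfies
$$H(Q^T\mid Y^T)\ge Th(Q),\qquad H(Z^T\mid Y^T)\ge T(h(Z)-R-\eta).$$
Let $T\to\infty$. Since $Z$ and $(\xi,Q)$ determine each other, the conditional entropy rates satisfy
$$h(Q\mid Y)=h(Q),\qquad h(\xi\mid Q,Y)\ge h(\xi)-R-\eta.\tag{15}$$

The first relation says that $H(Q_1^k\mid Q_{-\infty}^0,Y)=H(Q_1^k\mid Q_{-\infty}^0)$ for every $k$. So the whole process $Y$ is conditionally independent of $Q$ given $Q_{-\infty}^0$. By stationarity, the same holds given $Q_{-\infty}^{-j}$ for every $j$.

The conditional law of $Y$ given $Q$ is therefore tail-measurable. By (F4), it is a function of a zero-entropy coding $\Lambda$ of $Q$. If $Z$ is a Kolmogorov process, $\Lambda$ is constant.

*A codebook.* Choose $w$ and a function $\Phi$ with $\Pr\big(Z_0\ne\Phi(Q,\xi_{-w}^w)\big)\le\eta$. Fix $T\ge w/\eta$. Denote the shift by $\mathsf S$.

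Let $\mu_q$ be the conditional law of $(\xi^T,Y^T)$ given $Q=q$. For $\ell=JT$, put
$$\mu_q^J=\bigotimes_{j=0}^{J-1}\mu_{\mathsf S^{jT}q}.$$
Its first marginal is the law of $\xi^\ell$. Its second marginal depends on $q$ only through $\Lambda$.

Let $g(q)=H(\xi_0\mid\xi_{-\infty}^{-1},Y,Q=q)$, so that $Eg(Q)=h(\xi\mid Q,Y)$. By the chain rule, the mutual information of $\mu_q^J$ is at most
$$\sum_{i=1}^\ell\big(h(\xi)-g(\mathsf S^iq)\big).$$
By (15) and the ergodic theorem for $Q$, this is at most $\ell(R+\eta+o(1))$ as $J\to\infty$, for almost every $q$.

The information density of $\mu_q^J$ is a sum of $J$ independent terms. Their variances are bounded in terms of $T$ and the alphabet sizes. So the probability that it exceeds $\ell(R+2\eta)$ tends to zero.

Draw $\lceil e^{\ell(R+3\eta)}\rceil$ codewords independently from the second marginal of $\mu_q^J$. Realize them as $y(i)=\Psi(\Lambda,\omega_i)$, where the $\omega_i$ are independent, uniform on $[0,1]$ and independent of $Q$. Choose an index $i$ uniformly, and draw a word $\tilde\xi^\ell$ from $\mu_q^J(\cdot\mid y(i))$. On average over $\omega$ and $q$, two things hold.

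1. By (F7), the total variation distance between the law of $\tilde\xi^\ell$ given $(\omega,q)$ and the law of $\xi^\ell$ tends to zero as $J\to\infty$.
2. The distortion between $y(i)$ and the word obtained by applying $\Phi$ to $(q,\tilde\xi^\ell)$ is at most $\Delta+4\eta$. Here positions within $w$ of the ends of a $T$-block are charged distortion one.

The second statement holds because, averaged over $\omega$, the pair $(\tilde\xi^\ell,y(i))$ has law $\mu_q^J$.

For large $J$, fix $\omega$ so that the sum of the two quantities, averaged over $q$, is at most $\Delta+5\eta$. Modify $\tilde\xi^\ell$ by a maximal coupling so that its law given $q$ is exactly that of $\xi^\ell$. For almost every $q$, this gives a coupling of a uniform index with an exactly i.i.d. word. Its mean distortion, in the sense of statement 2, is at most $\Delta+5\eta$.

*Concatenation.* Take a tiling with tiles of length $\ell$, independent of $Q$. Given $Q$ and the marks, use the coupling independently on each tile, with $Q$ shifted to that tile. Off the tiles, draw the letters of $\xi$ independently.

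The resulting $\xi$ is i.i.d. and independent of $Q$, so $(\xi,Q)$ determines a copy of $Z$. The indices are i.i.d. and independent of $Q$ and the marks. Let $Y^*$ carry the indexed codeword on each tile.

By Section 4.3, $Y^*$ is a P-process, and it is a B-process if $\Lambda$ is constant. For large $J$,
$$h(Y^*)\le R+4\eta,\qquad E\rho(Z_0,Y_0^*)\le\Delta+7\eta .$$
Apply Lemma 1 and let $\eta\to0$. ∎

## 10. The main theorem

**Theorem 1.** *Let $X$ be a finite-alphabet B-process of entropy rate $h>0$. Let $Z$ be a finite-alphabet stationary, ergodic process, and let $\rho$ be any distortion measure with values in $[0,1]$. Then*

$$\text{(a)}\qquad\lim_{D\downarrow0}\Delta_\emptyset(D)=\bar\rho(Z,\mathcal B_h),$$

$$\text{(b)}\qquad\lim_{D\downarrow0}\Delta(D,0)=\lim_{D\downarrow0}\lim_{\kappa\downarrow0}\Delta(D,\kappa)=\bar\rho(Z,\mathcal P_h),$$

$$\text{(c)}\qquad\lim_{D\downarrow0}\Delta(D,\kappa)=\bar\rho(Z,\mathcal E_h)\quad\text{for every }\kappa>0 .$$

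*If $X$ is only assumed to be stationary and ergodic, with $h>0$, then (c) still holds, and the right sides of (a) and (b) remain upper bounds.*

*Proof.* The upper bounds are Lemma 3, together with $\lim_{\kappa\downarrow0}\Delta(D,\kappa)\le\Delta(D,0)$. The lower bound in (a) is Lemma 4.

For (c), use the screen alone as the box. For each value of the key, the decoder has at most $|\mathbb T_n|$ possible outputs, and the key is independent of $Z$. The lower bound follows from (F5).

For (b), fix $D>0$ and $\Delta>\lim_{\kappa\downarrow0}\Delta(D,\kappa)$. For each $j$ there is a code of key rate at most $1/j$ whose distortion at level $D$ is below $\Delta$.

A finite-valued letter is a function of a Gaussian variable, so $X$ is a coding of an i.i.d. standard Gaussian sequence. Choose a window map $\Phi$ of width $w$ that approximates this coding with letter error below $D/2$. Then choose $t_0>0$ so small that noise of parameter $t_0$ changes a letter of the output of $\Phi$ with probability below $D/2$. This is possible because the Ornstein–Uhlenbeck semigroup is continuous in $L^2$.

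For the $j$th code, use the box which:

1. screens its input, producing $X'^n$;
2. draws $G\in\mathbb R^{n+2w}$ from the law of the Gaussian letters in positions $1-w,\dots,n+w$, given that $X^n$ equals the screened word;
3. outputs $\Phi(G_{t_0})$.

By the ergodic theorem, this is a $D$-box. Choose block-lengths $n_j\to\infty$ at which the $j$th code has $H(K)\le2n_j/j$, has expected distortion at most $\Delta$ over this box, and satisfies (1).

By (1), the density of $G$ with respect to $\nu$ is at most $n_j+2$. This gives (3). Since $G$ is generated from $X'^{n_j}$,
$$I(Z^{n_j};K,G)\le H(K)+\log|\mathbb T_{n_j}|,$$
which gives (4) with $R=h$. The decoder composed with $\Phi$ gives (5).

Thus $Z$ has a Gaussian representation with parameters $(h,\Delta)$. By Lemma 6, $\bar\rho(Z,\mathcal P_h)\le\Delta$. ∎

## 11. Application to $\psi$-mixing boxes and to noise stability

In this section, $\rho$ is Hamming distortion. Entropy rate is $\bar d$-continuous, and the classes in (F1) and (F2) are $\bar d$-closed. Theorem 1 therefore gives the following.

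**Corollary 1.** *Let $X$ be a B-process of entropy rate $h>0$, for example a nonconstant $\psi$-mixing source. A stationary, ergodic source $Z$ can be layered over the $D$-boxes for $X$, with distortion tending to zero as $D\downarrow0$,*

- *without common randomness, if and only if $Z$ is a B-process and $h(Z)\le h$;*
- *with common randomness of zero rate, if and only if $Z$ is a P-process and $h(Z)\le h$;*
- *with common randomness of any given positive rate, if and only if $h(Z)\le h$.*

The three classes differ. Let $X$ be fair coin flips. A nonconstant periodic source belongs to the second class but not the first.

Next, let $Z_i$ record the step of a simple random walk and the colour of an independent fair binary scenery at its current position. This process has entropy rate $\log2$. Kalikow [21] proved that it is a Kolmogorov process but not a B-process. By (F2), a Kolmogorov P-process is a B-process. So this source belongs to the third class but not the second.

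The main lemma also has a consequence which does not mention boxes. Call $Z$ **noise-stably representable** if, for every $\epsilon>0$, there is $t>0$ with the following property. For infinitely many $n$, there are a standard Gaussian vector $G$ of some dimension, jointly distributed with $Z^n$, and a function $f$ such that
$$Ed_n(Z^n,f(G_t))\le\epsilon .$$
No locality or stationarity is required of $f$.

**Theorem 2.** *Every noise-stably representable finite-alphabet ergodic process is a P-process. A finite-alphabet Kolmogorov process is noise-stably representable if and only if it is a B-process.*

*Proof.* Assume $|\mathbb A|\ge2$. A noise-stably representable process has a Gaussian representation with $K$ constant and parameters $(\log|\mathbb A|,\epsilon)$, for every $\epsilon>0$. By Lemma 6 and $\bar d$-closedness, it is a P-process, and it is a B-process if it is a Kolmogorov process.

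Conversely, a B-process is a coding of i.i.d. Gaussian variables. Take for $f$ a window map approximating this coding, and take $t$ small. ∎

## 12. Discussion

In all the codes of Section 6, the input to the box has exactly the law of $X^n$. They are therefore behavioral interconnections in the sense of [2], and they leave the consumption of channel resources unchanged. The converses do not assume this of the code. They obtain an approximate version of it from the screen.

By monotonicity, the lower bounds in Theorem 1 hold at every $D>0$. Equality is proved only in the limit $D\downarrow0$. In particular, this paper does not determine the rates of reliable communication at a fixed $D$, which are the subject of [1–3].

The guarantee on a box allows its excess-distortion probability to tend to zero arbitrarily slowly. This is used in the converses. A guarantee that holds for every input word defines a different problem.

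For a Kolmogorov source, the second assertion of Lemma 6 shows that the limits in (a) and (b) coincide. For such a source, a key of zero rate gives no improvement in the limit over having no key.

## 13. Future research directions

- Determine $\Delta_\emptyset(D)$ and $\Delta(D,0)$ at a fixed $D>0$, in the first instance for a pair of i.i.d. sources.
- Find the limits in (a) and (b) when the source of the box is not a P-process. Such a box carries its own source without a key, so the upper bounds are not always tight.
- For a source which is not a P-process, find how fast $D$ must decrease with $\kappa$ to maintain a given small distortion.
- Extend Theorem 1 to continuous alphabets and continuous time.

## Appendix. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $Y\in\mathcal C_{R'}$ be joined optimally with $Z$, and fix $1-R/R'<\beta<1$. Let $\Theta$ be an independent, stationary, mixing Markov chain on $\{0,1\}$ with $\Pr(\Theta_0=0)=\beta$. Replace $Y_i$ by a fixed letter whenever $\Theta_i=0$, and call the result $Y'$.

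Since $\Theta$ is a B-process, $Y'$ is again a B-process or a P-process, respectively. The distortion increases by at most $\beta$. For every $T$,
$$Th(Y')\le H(\Theta^T)+(1-\beta)H(Y^T)+\Pr(\Theta^T\text{ is not constant})\,T\log|\mathbb A| .$$
As the switching probabilities tend to zero, the last term vanishes and $\limsup H(\Theta^T)\le\log2$. Taking $T$ large and then the switching slow gives $h(Y')\le R$. Let $\beta\downarrow1-R/R'$. ∎

**Proof of Lemma 2.** The key consists of $\mathbb S$ and of $m$ independent pairs $(a_j^0,a_j^1)$ of independent letters, each with the law of $\xi_0$. Call $j$ usable if $a_j^0\ne a_j^1$. This has probability $p>0$. With probability tending to one, at least $k=\lfloor pm/2\rfloor$ indices are usable.

By the Gilbert–Varshamov bound, for large $k$ there is a binary code of length $k$ and minimum distance at least $k/4$ that carries $\lfloor k/10\rfloor$ bits. Assign the bits of the codeword to the first $k$ usable indices. At such an index, send $a_j^0$ or $a_j^1$ according to the bit. Send $a_j^0$ at all other indices, and at every index if too few are usable.

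Given the set of usable indices, the pairs are independent and each is exchangeable. For every message and every $\mathbb S$, the letters sent therefore have the same law as $(a_j^0)_{j\le m}$.

Decoding succeeds if there are enough usable indices and fewer than $k/8$ of the estimates are wrong. By Markov's inequality, it fails with probability at most $16\eta/p+o(1)$. The value $c=p/21$ works. ∎
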